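\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb,cite,geometry,url}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\fri}{fri}

\title{Nonemptiness of the face relative interior characterises separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
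D\'iaz Mill\'an and Roshchina proved that nonempty CS-closed sets have nonempty face relative interior in separable complete metrizable vector spaces and in weak* duals of separable normed spaces. They conjectured that the face relative interior of a convex set is nonempty whenever its quasi-relative interior is.

We determine exactly which Fr\'echet spaces and which weak* duals satisfy the conclusion of their theorem: the separable Fr\'echet spaces, and the duals of normed spaces with no uncountable bounded almost biorthogonal system. In particular, every nonseparable Banach space contains a closed bounded convex set with nonempty quasi-relative interior and empty face relative interior, so the conjecture is false. Both characterisations are theorems of ZFC, whereas the corresponding characterisation of separability by the quasi-relative interior is known to be unprovable in ZFC.
\end{abstract}

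\section{Introduction}

A nonempty convex set in a finite-dimensional space always has nonempty relative interior, and for each infinite-dimensional substitute of this notion one would like to know how much of this fact survives. For the quasi-relative interior the standard answer is the theorem of Borwein and Lewis \cite{BL}, which gives nonemptiness for CS-closed sets under a separability assumption. Whether separability is necessary is a problem of Rolewicz \cite{Rolewicz}. Its answer depends on set theory even for Banach spaces \cite{Koszmider,Todorcevic}.

The \emph{face relative interior}, introduced by D\'iaz Mill\'an and Roshchina in \cite{DMR}, is the set of those points of a convex set that generate a dense face. It is contained in the quasi-relative interior and can be strictly smaller. Nevertheless, it is shown in \cite{DMR} to be nonempty under the assumptions of Borwein and Lewis, and it is conjectured there that the two interiors are always nonempty simultaneously. We recall these statements in Section~\ref{sec:background}. Among later works, Weis \cite{Weis} studies the faces generated by points from the algebraic side, and Yu \cite{Yu} compares notions of relative interior for compact convex sets and generalises the Borwein--Lewis theorem. We are not aware of earlier work on the conjecture.

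Our main result (Theorem~\ref{thm:main}) is that a Fr\'echet space is separable \emph{if and only if} each of its nonempty closed convex subsets has nonempty face relative interior. Thus Rolewicz's problem has a positive answer for the face relative interior, and no additional axioms are needed. The sets that we construct also have nonempty quasi-relative interior, so in every nonseparable Fr\'echet space the conjecture fails for a closed convex set.

The proof occupies Section~\ref{sec:frechet}. When the space has an infinite-dimensional separable quotient, we use this quotient to label the points of a convex set by probability measures. The labels on a minimal face are then absolutely continuous with respect to a single measure, and we arrange that this prevents the face from being dense. Banach spaces without such a quotient need a separate argument, since a recent preprint \cite{OpenAI} (see also \cite{Argyros}) constructs one under the continuum hypothesis. For these spaces we exhibit a convex set in which any point of the face relative interior would produce a separable quotient.

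In Section~\ref{sec:dual} we turn to dual spaces with the weak* topology. Here the exact condition is formally weaker than separability: the predual must have no uncountable bounded almost biorthogonal system (Theorem~\ref{thm:dual}). The last section lists the questions that remain open.

\section{Face relative interior: background and an example}\label{sec:background}

In this section we fix the notation and state the theorem and the conjecture from \cite{DMR}. We then explain by an example why the conjecture is only of interest under some closedness assumption.

\subsection{Minimal faces and notions of interior}

All vector spaces are real, and $\N=\{1,2,\dots\}$. A Fr\'echet space is a complete metrizable locally convex space. The closed unit ball of a normed space $X$ is denoted by $B_X$, and $\omega_1$ is the first uncountable ordinal.

Let $C$ be a convex set. A convex set $F\subseteq C$ is a \emph{face} of $C$ if it contains both endpoints of each segment in $C$ whose open segment meets $F$. The smallest face containing a point $x\in C$ is
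\begin{equation}\label{eq:minface}
F_{\min}(x,C)=\{y\in C\,|\, x=\lambda y+(1-\lambda)y' \text{ for some } y'\in C,\ \lambda\in(0,1)\},
\end{equation}
see \cite[Proposition~4.1]{Weis}, where the formula is credited to Alfsen. We write $\cone C=\{tx\,|\,t\geq 0,\ x\in C\}$. In a topological vector space the face relative and quasi-relative interiors of $C$ are
\begin{align*}
\fri C&=\{x\in C\,|\, C\subseteq\overline{F_{\min}(x,C)}\},\\
\qri C&=\{x\in C\,|\, \overline{\cone}(C-x)\text{ is a linear subspace}\},
\end{align*}
and $\fri C\subseteq\qri C$ by \cite[Theorem~2.3]{DMR}.

\subsection{The nonemptiness theorem}

A set $C$ is \emph{CS-closed} if it contains the sum of every convergent series $\sum_n\lambda_nx_n$ with $x_n\in C$, $\lambda_n\geq0$ and $\sum_n\lambda_n=1$. Closed convex sets are CS-closed, and CS-closed sets are convex.

\begin{theorem}[{\cite[Theorem~3.5]{DMR}}]\label{thm:DMR}
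Let $X$ be a separable complete metrizable topological vector space, or the dual of a separable normed space with its weak* topology. Then $\fri C\neq\emptyset$ for every nonempty CS-closed set $C\subseteq X$.
\end{theorem}

\begin{conjecture}[{\cite[Conjecture~3.7]{DMR}}]\label{conj}
For a convex subset $C$ of a topological vector space, $\qri C\neq\emptyset$ implies $\fri C\neq\emptyset$.
\end{conjecture}

\begin{example}\label{eg:easy}
Let $X$ be a separable infinite-dimensional Banach space, and enumerate a countable base of nonempty open sets. Choosing $v_n$ in the $n$-th set and outside $\spn\{v_1,\dots,v_{n-1}\}$, we obtain a linearly independent dense sequence. Its convex hull $C=\co\{v_n\,|\,n\in\N\}$ is dense in $X$, so $\qri C=C$. By \eqref{eq:minface}, the minimal face of $x\in C$ is the simplex spanned by the finitely many $v_n$ that occur in the representation of $x$. Hence $\fri C=\emptyset$.
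\end{example}

\begin{remark}
Example~\ref{eg:easy} shows that CS-closedness cannot be dropped from Theorem~\ref{thm:DMR}. It therefore has to be added to the assumptions of \cite[Corollary~3.6]{DMR}, and the last item of \cite[Proposition~3.2]{DMR} does not hold as stated. Theorem~\ref{thm:DMR} is not affected, and we use neither of these two statements.
\end{remark}

\section{Nonemptiness in Fr\'echet spaces}\label{sec:frechet}

The goal of this section is to find, in an arbitrary nonseparable Fr\'echet space $X$, a closed convex set $C$ such that
\begin{equation}\label{eq:goal}
0\in C,\qquad \overline{\cone}\,C=X,\qquad \fri C=\emptyset.
\end{equation}
The first two conditions imply that $0\in\qri C$. We collect the tools in Section~\ref{ss:tools}, give two complementary constructions in Sections~\ref{ss:with} and~\ref{ss:without}, and combine them in Section~\ref{ss:main}.

\subsection{Separable quotients and probability measures}\label{ss:tools}

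We say that $X$ \emph{has a separable quotient} if $X/Z$ is separable and infinite-dimensional for some closed subspace $Z$. Recall that a locally convex space is \emph{barrelled} if each of its closed, convex, symmetric and absorbing subsets is a neighbourhood of zero. We need the following known results.

\begin{theorem}\label{thm:SQ}
An infinite-dimensional Fr\'echet space $X$ has a separable quotient in each of the following cases.
\begin{enumerate}
\item\label{it:eid} $X$ is not normable (Eidelheit \cite{Eidelheit}).
\item\label{it:sw} $X$ is a Banach space with a dense subspace that is not barrelled (Saxon and Wilansky \cite{SW}).
\item\label{it:l1} $X$ is a Banach space and $X^*$ contains an isomorphic copy of $\ell_1$ (Johnson and Rosenthal \cite{JR} together with Hagler and Johnson \cite{HJ}; see the survey \cite{Mujica}).
\item\label{it:adk} $X$ is a dual Banach space (Argyros, Dodos and Kanellopoulos \cite{ADK}). This includes the classical case of reflexive spaces.
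\end{enumerate}
\end{theorem}

Let $\Delta=\{-1,1\}^\N$, and let $P$ be the set of Borel probability measures on $\Delta$. With the topology of weak convergence $P$ is compact and metrizable, and for each $t\in\Delta$ the function $\mu\mapsto\mu(\{t\})$ is upper semicontinuous. For a finite set $A\subseteq\N$ put
\[
w_A(t)=\prod_{i\in A}t_i,\qquad \hat\mu(A)=\int_\Delta w_A\,d\mu .
\]
The Walsh functions $w_A$ span a dense subspace of the continuous functions on $\Delta$, so the numbers $\hat\mu(A)\in[-1,1]$ determine $\mu$. We denote by $\cA$ the countable family of finite subsets of $\N$ with \emph{at least two} elements. We also fix pairwise distinct points $t^\alpha\in\Delta$, $\alpha<\omega_1$.

The next lemma is Markushevich's biorthogonalisation, carried out modulo a subspace.

\begin{lemma}\label{lem:system}
Let $Z$ be a closed subspace of a Fr\'echet space $X$ such that $X/Z$ is separable and infinite-dimensional. There are vectors $u_A\in X$ and continuous linear functionals $h_A$ on $X$, $A\in\cA$, such that
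\begin{enumerate}
\item $h_A$ vanishes on $Z$, $h_A(u_A)=1$, and $h_A(u_B)=0$ for $B\neq A$;
\item $Z+\spn\{u_A\,|\,A\in\cA\}$ is dense in $X$;
\item $\sum_{A\in\cA}p(u_A)<\infty$ for every continuous seminorm $p$ on $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may index by $\N$ instead of $\cA$. Take a sequence $(a_n)$ in $X$ whose image in $X/Z$ is linearly independent and has dense span. Let $(p_n)$ be an increasing sequence of seminorms defining the topology of $X$. Define recursively
\[
u_n=c_n\Bigl(a_n-\sum_{j<n}h_j(a_n)u_j\Bigr),
\]
where $c_n>0$ is so small that $p_n(u_n)\leq2^{-n}$. Then $h_j(u_n)=0$ for $j<n$, and $u_n$ lies outside the closed subspace $Z+\spn\{u_1,\dots,u_{n-1}\}$. The Hahn--Banach theorem gives $h_n$ that vanishes on this subspace and satisfies $h_n(u_n)=1$. The first and third properties are now clear. The second one holds because $(u_n)$ and $(a_n)$ have the same span and the quotient map is open.
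\end{proof}

Given such a system, we define
\begin{equation}\label{eq:k}
k:P\to X,\qquad k(\mu)=\sum_{A\in\cA}\hat\mu(A)u_A.
\end{equation}
The series converges uniformly, so $k$ is continuous and affine. Its values lie in $L:=\overline{\spn}\{u_A\,|\,A\in\cA\}$, and
\begin{equation}\label{eq:read}
h_A(z+k(\mu))=\hat\mu(A)\qquad\forall\, z\in Z,\ \mu\in P,\ A\in\cA.
\end{equation}
Let $m$ be the uniform product measure on $\Delta$. For $A\in\cA$ let $m_A^\pm\in P$ be the measure with density $1\pm w_A$ with respect to $m$. The Walsh functions are orthonormal in $L_2(m)$, so each of the measures $m$, $m_A^\pm$ satisfies $\hat\mu(\{i\})=0$ for all $i\in\N$, and
\begin{equation}\label{eq:values}
k(m)=0,\qquad k(m_A^\pm)=\pm u_A.
\end{equation}

\subsection{Spaces with a separable quotient}\label{ss:with}

We begin with a dichotomy. Its proof adapts the standard transfinite construction of almost biorthogonal systems, for which see \cite{GJMMP}.

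\begin{lemma}\label{lem:dichotomy}
Let $p$ be a seminorm on a vector space $Z$ such that $(Z,p)$ is not separable. Let $U=\{z\in Z\,|\,p(z)\leq1\}$, and let $U^\circ$ be the set of linear functionals $f$ on $Z$ with $|f|\leq p$. At least one of the following holds.
\begin{enumerate}
\item[\textup{(I)}] There are $\varphi_i\in U^\circ$, $i\in\N$, such that the image of $U$ under the map $\Phi:Z\to\ell_\infty$, $\Phi(z)=(\varphi_i(z))_{i\in\N}$, is not separable in norm.
\item[\textup{(II)}] There are $z_\alpha\in U$ and $f_\alpha\in U^\circ$, $\alpha<\omega_1$, such that $f_\alpha(z_\alpha)>\frac13$ for all $\alpha$, and $|f_\alpha(z_\beta)|\leq\frac13$ whenever $\alpha\neq\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (I) fails. Let $\alpha<\omega_1$, and assume that $z_\beta$ and $f_\beta$ have been chosen for $\beta<\alpha$. There are only countably many such $\beta$. By the failure of (I), there is a countable set $S\subseteq U$ such that for each $z\in U$ some $s\in S$ satisfies
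\begin{equation}\label{eq:net}
|f_\beta(z-s)|\leq\tfrac23\qquad\forall\,\beta<\alpha.
\end{equation}
The span of $S\cup\{z_\beta\,|\,\beta<\alpha\}$ is not dense in $(Z,p)$. By the Hahn--Banach theorem, some $f_\alpha\in U^\circ$ with $\sup_Uf_\alpha=1$ vanishes on this span. Take $z\in U$ with $f_\alpha(z)>\frac23$, take $s\in S$ as in \eqref{eq:net}, and let $z_\alpha=\frac12(z-s)\in U$. Then $f_\alpha(z_\alpha)>\frac13$, and for $\beta<\alpha$ we have $f_\alpha(z_\beta)=0$ and $|f_\beta(z_\alpha)|\leq\frac13$. This recursion gives (II).
\end{proof}

\begin{proposition}\label{prop:with}
A nonseparable Fr\'echet space $X$ that has a separable quotient contains a closed convex set $C$ satisfying \eqref{eq:goal}. If $X$ is a Banach space, then $C$ can be chosen bounded.
\end{proposition}
\begin{proof}
Let $X/Z$ be separable and infinite-dimensional, and let $u_A$, $h_A$, $k$ and $L$ be as in Section~\ref{ss:tools}. Since $Z+L$ is dense in $X$ and $L$ is separable, $Z$ is not separable. The topology of $Z$ is given by an increasing sequence of seminorms, so $(Z,p)$ is nonseparable for some continuous seminorm $p$. If $X$ is a Banach space, we take $p$ to be the norm.

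Apply Lemma~\ref{lem:dichotomy}, and fix one alternative that holds. In case (I) put $f_\alpha=0$ for all $\alpha$, and in case (II) put $\varphi_i=0$ for all $i$. Let $R$ be the set of all pairs $(z,\mu)\in U\times P$ such that
\begin{align}
\hat\mu(\{i\})&=\varphi_i(z) &&\forall\, i\in\N,\label{eq:R1}\\
|f_\alpha(z)|&\leq\tfrac13+2\mu(\{t^\alpha\}) &&\forall\,\alpha<\omega_1,\label{eq:R2}
\end{align}
and define
\[
C=\{z+k(\mu)\,|\,(z,\mu)\in R\}.
\]

We first check that $C$ is closed and convex. The set $R$ is convex. It is closed in $X\times P$, because $U$ is closed, the functionals $\varphi_i$ and $f_\alpha$ are continuous on $Z$, and the right-hand side of \eqref{eq:R2} is upper semicontinuous. Since $k$ is affine, $C$ is convex. Suppose that $(z_n,\mu_n)\in R$ and $z_n+k(\mu_n)\to x$. Along a subsequence $\mu_n\to\mu\in P$, and then $z_n\to x-k(\mu)$. Thus $(x-k(\mu),\mu)\in R$ and $x\in C$. In the Banach case $C\subseteq B_X+k(P)$ is bounded.

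Next we compute the conic hull. The pairs $(0,m)$ and $(0,m_A^\pm)$ belong to $R$, so $0\in C$ and $\pm u_A\in C$ by \eqref{eq:values}. The closed convex cone $\overline{\cone}\,C$ therefore contains $L$. For $z\in U$ let $\nu_z\in P$ be the product measure whose $i$-th coordinate has mean $\varphi_i(z)\in[-1,1]$. If $z\in\frac13U$, then $(z,\nu_z)\in R$, and
\[
z=(z+k(\nu_z))-k(\nu_z)\in C+L\subseteq\overline{\cone}\,C.
\]
It follows that $\overline{\cone}\,C$ contains $Z+L$, and hence equals $X$.

To study the faces of $C$, observe that a point $x=z+k(\mu)$ of $C$ determines the pair $(z,\mu)\in R$. Indeed, \eqref{eq:read} gives $\hat\mu(A)$ for $A\in\cA$, and hence
\begin{equation}\label{eq:zx}
z=x-\sum_{A\in\cA}h_A(x)u_A.
\end{equation}
The remaining coefficients of $\mu$ are given by \eqref{eq:R1} and $\hat\mu(\emptyset)=1$. We write $z=\zeta(x)$ and $\mu=\mu_x$. The map $x\mapsto(\zeta(x),\mu_x)$ is affine, being the inverse of an affine bijection from $R$ onto $C$. Moreover, $\zeta$ is continuous on $C$, because $|h_A|\leq1$ on $C$ and so the series in \eqref{eq:zx} converges uniformly there.

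Fix $x\in C$. If $y\in F_{\min}(x,C)$, then by \eqref{eq:minface} we have $\mu_x=\lambda\mu_y+(1-\lambda)\mu_{y'}\geq\lambda\mu_y$ for some $y'\in C$ and $\lambda\in(0,1)$. Therefore
\begin{equation}\label{eq:ac}
\mu_y\ll\mu_x\qquad\forall\, y\in F_{\min}(x,C).
\end{equation}
We show that in both cases this implies $x\notin\fri C$.

In case (I) consider the bounded linear operator
\[
J:L_1(\mu_x)\to\ell_\infty,\qquad Jg=\Bigl(\int_\Delta t_i\,g(t)\,d\mu_x(t)\Bigr)_{i\in\N}.
\]
Since $\Delta$ is compact and metrizable, $L_1(\mu_x)$ is separable, and so is the norm closure $E$ of the range of $J$. By \eqref{eq:R1}, \eqref{eq:ac} and the Radon--Nikodym theorem,
\[
\Phi(\zeta(y))=J\Bigl(\frac{d\mu_y}{d\mu_x}\Bigr)\in E\qquad\forall\, y\in F_{\min}(x,C).
\]
If $x\in\fri C$, the continuity of $\Phi\circ\zeta$ gives $\Phi(\zeta(C))\subseteq E$. However, in this case \eqref{eq:R2} holds trivially, so $(z,\nu_z)\in R$ for every $z\in U$, and $\zeta(C)=U$. Then $\Phi(U)$ is separable, contrary to (I).

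In case (II) choose $\alpha<\omega_1$ with $\mu_x(\{t^\alpha\})=0$, which is possible since $\mu_x$ has only countably many atoms. By \eqref{eq:R2} and \eqref{eq:ac}, we have $f_\alpha(\zeta(y))\leq\frac13$ for all $y\in F_{\min}(x,C)$. By continuity the same is true for all $y\in C\cap\overline{F_{\min}(x,C)}$. Now let $\rho=\frac12(\delta_{t^\alpha}+\delta_{-t^\alpha})$, where $\delta_t$ is the Dirac measure at $t$. The pair $(z_\alpha,\rho)$ satisfies \eqref{eq:R1}, as both sides vanish. It satisfies \eqref{eq:R2} because $|f_\alpha(z_\alpha)|\leq1=2\rho(\{t^\alpha\})$ and $|f_\beta(z_\alpha)|\leq\frac13$ for $\beta\neq\alpha$. Thus $y=z_\alpha+k(\rho)$ belongs to $C$, and $f_\alpha(\zeta(y))=f_\alpha(z_\alpha)>\frac13$. Hence $y\notin\overline{F_{\min}(x,C)}$ and $x\notin\fri C$.
\end{proof}

The construction is explicit in concrete spaces, as the next example shows.

\begin{example}
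Let $X=\ell_2(\omega_1)\times\ell_2(\cA)$, and fix numbers $c_A>0$ with $\sum_{A\in\cA}c_A<\infty$. Alternative (II) holds in $Z=\ell_2(\omega_1)$ for the unit vectors and the coordinate functionals. The resulting set $C$ consists of all pairs $\bigl(z,(c_A\hat\mu(A))_{A\in\cA}\bigr)$ such that
\[
\|z\|_2\leq1,\qquad\mu\in P,\qquad\hat\mu(\{i\})=0\ \ \forall\, i,\qquad|z(\alpha)|\leq\tfrac13+2\mu(\{t^\alpha\})\ \ \forall\,\alpha.
\]
It is a closed bounded convex subset of a Hilbert space with $0\in\qri C$ and $\fri C=\emptyset$.
\end{example}

\subsection{Spaces without a separable quotient}\label{ss:without}

Lemma~\ref{lem:system} is no longer available here. The absence of a separable quotient is used twice instead: first to produce a convex set, and then to show that its face relative interior is empty.

\begin{proposition}\label{prop:without}
An infinite-dimensional Banach space $X$ that has no separable quotient contains a closed bounded convex set $C$ satisfying \eqref{eq:goal}.
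\end{proposition}
\begin{proof}
By items~\ref{it:l1} and~\ref{it:adk} of Theorem~\ref{thm:SQ}, the space $X^*$ contains no copy of $\ell_1$ and is not reflexive. The Eberlein--\v Smulian theorem gives a bounded sequence in $X^*$ with no weakly convergent subsequence. By Rosenthal's theorem \cite{Rosenthal}, every bounded sequence in a Banach space not containing $\ell_1$ has a weakly Cauchy subsequence. We thus obtain a bounded weakly Cauchy sequence $(g_n)$ in $X^*$ that does not converge weakly.

This sequence has a weak* limit $g\in X^*$, and $\lim_n\xi(g_n-g)>0$ for some $\xi\in X^{**}$ of norm one. Multiplying $g_n-g$ by a constant and discarding finitely many terms, we get a bounded sequence $(f_n)$ in $X^*$ such that $f_n(x)\to0$ for all $x\in X$, and $\xi(f_n)\geq1$ for all $n$. In particular,
\begin{equation}\label{eq:l1plus}
\Bigl\|\sum_na_nf_n\Bigr\|\geq\sum_na_n\qquad\text{for all }a\in\ell_1\text{ with nonnegative entries}.
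\end{equation}
Define
\[
C=\{x\in B_X\,|\,f_n(x)\geq-\tfrac1n\ \ \forall\, n\in\N\}.
\]
This set is closed, bounded and convex, and it contains $0$. Its interior is empty, since $x+rB_X\subseteq C$ with $r\geq 0$ implies $r\leq r\|f_n\|\leq f_n(x)+\frac1n\to0$.

Let $T:X\to c_0$ be given by $Tx=(f_n(x))_{n\in\N}$, and order $c_0$ coordinatewise. We claim that
\begin{equation}\label{eq:majorise}
\text{for each }b\in c_0\text{ there is }x\in X\text{ with }\|x\|\leq2\|b\|_\infty\text{ and }b\leq Tx.
\end{equation}
The argument follows the usual proof of the open mapping theorem. Consider the convex set $K=\{c\in c_0\,|\,c\leq Tx\text{ for some }x\in B_X\}$, and let $a\in\ell_1=c_0^*$. If $a$ has a negative entry, then $\sup_Ka=\infty$. Otherwise $\sup_Ka=\|\sum_na_nf_n\|\geq\|a\|_1$ by \eqref{eq:l1plus}. By the separation theorem, $B_{c_0}\subseteq\overline K$. Hence, starting from $b^0=b$, we can choose $x^j\in X$ and $b^{j+1}\in c_0$ for $j=0,1,\dots$ with
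\[
\|x^j\|\leq\|b^j\|_\infty,\qquad\|b^{j+1}\|_\infty\leq\tfrac12\|b^j\|_\infty,\qquad b^j\leq Tx^j+b^{j+1}.
\]
The point $x=\sum_jx^j$ satisfies \eqref{eq:majorise}.

Now let $y\in X$ and $\varepsilon>0$, and choose $N$ with $|f_n(y)|\leq\varepsilon$ for $n>N$. Put $b_n=|f_n(y)|$ for $n>N$ and $b_n=0$ otherwise. By \eqref{eq:majorise} there is $x$ with $\|x\|\leq2\varepsilon$ and $f_n(y+x)\geq0$ for all $n>N$. Only finitely many constraints remain, so $t(y+x)\in C$ for small $t>0$. This proves that $\overline{\cone}\,C=X$.

Finally, suppose that $x\in\fri C$, and let
\[
D=(C-x)\cap(x-C),\qquad V=\spn D=\bigcup_{n\in\N}nD.
\]
The set $D$ is convex, symmetric and closed in $X$, and it is absorbing in $V$. If $y\in F_{\min}(x,C)$, with $y'$ and $\lambda$ as in \eqref{eq:minface}, then $\lambda(y-x)=(1-\lambda)(x-y')\in D$. Thus $F_{\min}(x,C)-x\subseteq V$, and so $C-x\subseteq\overline V$. Since $0\in C$, it follows that $x\in\overline V$ and $C\subseteq\overline V$. Therefore $V$ is dense in $X$.

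If $D$ were a neighbourhood of zero in $V$, then, being closed in $X$, it would contain a ball of $X$. This is impossible, as $C$ has empty interior. So $V$ is a dense subspace that is not barrelled, and $X$ has a separable quotient by item~\ref{it:sw} of Theorem~\ref{thm:SQ}. This contradiction shows that $\fri C=\emptyset$.
\end{proof}

\subsection{A characterisation of separability}\label{ss:main}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For a Fr\'echet space $X$ the following are equivalent.
\begin{enumerate}
\item\label{it:m1} $X$ is separable.
\item\label{it:m2} $\fri C\neq\emptyset$ for every nonempty CS-closed set $C\subseteq X$.
\item\label{it:m3} $\fri C\neq\emptyset$ for every nonempty closed convex set $C\subseteq X$.
\item\label{it:m4} $\fri C\neq\emptyset$ for every closed convex set $C\subseteq X$ with $\qri C\neq\emptyset$.
\end{enumerate}
More precisely, if $X$ is not separable, then it contains a closed convex set $C$ with $0\in C$, $\overline{\cone}\,C=X$ and $\fri C=\emptyset$. If $X$ is a Banach space, this set can be chosen bounded.
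\end{theorem}
\begin{proof}
The implication \ref{it:m1}$\Rightarrow$\ref{it:m2} is Theorem~\ref{thm:DMR}, and \ref{it:m2}$\Rightarrow$\ref{it:m3}$\Rightarrow$\ref{it:m4} is immediate. Let $X$ be nonseparable. If $X$ has a separable quotient, the required set is given by Proposition~\ref{prop:with}. If not, then $X$ is a Banach space by item~\ref{it:eid} of Theorem~\ref{thm:SQ}, and the set is given by Proposition~\ref{prop:without}. In either case $0\in\qri C$, so \ref{it:m4} fails.
\end{proof}

\begin{corollary}
In every nonseparable Banach space, Conjecture~\ref{conj} fails for some closed bounded convex set.
\end{corollary}

\begin{remark}\label{rem:rolewicz}
The quasi-relative interior behaves differently. A nonempty closed convex subset of a Banach space with empty quasi-relative interior is called a \emph{support set}, and Rolewicz \cite{Rolewicz} asked whether every nonseparable Banach space contains one. Borwein and Vanderwerff \cite{BV} characterised the spaces that do in terms of uncountable semi-biorthogonal systems. Todorcevic \cite{Todorcevic} gave a positive answer under Martin's Maximum. Since $\fri C\subseteq\qri C$, his theorem yields \ref{it:m3}$\Rightarrow$\ref{it:m1} for Banach spaces under that axiom.

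On the other hand, it is consistent that some nonseparable Banach space has no support set (Koszmider \cite{Koszmider}, and independently Todorcevic). Hence \ref{it:m3}$\Rightarrow$\ref{it:m1} becomes unprovable in ZFC when $\fri$ is replaced by $\qri$. Note also that support sets give no information about \ref{it:m4}, under any axioms.
\end{remark}

\section{Nonemptiness in dual spaces}\label{sec:dual}

We now consider the second case of Theorem~\ref{thm:DMR}. The role of separability is taken over by one of the Kunen--Shelah properties studied by Granero, Jim\'enez, Montesinos, Moreno and Plichko.

\begin{definition}
An \emph{uncountable bounded almost biorthogonal system} in a normed space $Y$ is a bounded family $(e_\alpha,f_\alpha)_{\alpha<\omega_1}$ in $Y\times Y^*$ such that, for some $\eta\in[0,1)$, we have $f_\alpha(e_\alpha)=1$ for all $\alpha$ and $|f_\beta(e_\alpha)|\leq\eta$ whenever $\alpha\neq\beta$.
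\end{definition}

Such a system survives a uniformly small perturbation of the vectors $e_\alpha$, followed by rescaling. Hence $Y$ has one if and only if its completion does.

\begin{theorem}[{\cite{GJMMP}}]\label{thm:KS}
A Banach space $Y$ has no uncountable bounded almost biorthogonal system if and only if every convex subset of $Y^*$ is weak* separable.
\end{theorem}

We will also use the fact that the atoms of a measure can be recovered from the coefficients that appear in \eqref{eq:k}.

\begin{lemma}\label{lem:atoms}
If $\mu,\nu\in P$ and $\hat\mu(A)=\hat\nu(A)$ for all $A\in\cA$, then $\mu(\{t\})=\nu(\{t\})$ for all $t\in\Delta$.
\end{lemma}
\begin{proof}
The indicator function of $Q_n=\{s\in\Delta\,|\,s_i=t_i\ \forall\, i\leq n\}$ is
\[
\prod_{i\leq n}\frac{1+t_is_i}{2}=2^{-n}\sum_{A\subseteq\{1,\dots,n\}}w_A(t)w_A(s).
\]
When we integrate against $\mu-\nu$, only the $n$ singletons can contribute, so $|\mu(Q_n)-\nu(Q_n)|\leq2n\,2^{-n}$. The sets $Q_n$ decrease to $\{t\}$, and the claim follows.
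\end{proof}

\begin{theorem}\label{thm:dual}
Let $Y$ be a normed space, and let $X=Y^*$ carry the weak* topology. The following are equivalent.
\begin{enumerate}
\item\label{it:d1} $Y$ has no uncountable bounded almost biorthogonal system.
\item\label{it:d2} $\fri C\neq\emptyset$ for every nonempty CS-closed set $C\subseteq X$.
\item\label{it:d3} $\fri C\neq\emptyset$ for every norm bounded CS-closed set $C\subseteq X$ with $\qri C\neq\emptyset$.
\end{enumerate}
\end{theorem}
\begin{proof}
To prove \ref{it:d1}$\Rightarrow$\ref{it:d2}, we combine Theorem~\ref{thm:KS} with the convex series argument of \cite{BL,DMR}. Let $C$ be nonempty and CS-closed. By Theorem~\ref{thm:KS} applied to the completion of $Y$, some sequence $(x_n)$ in $C$ is weak* dense in $C$. Choose $\lambda_n>0$ with $\sum_n\lambda_n=1$ and $\sum_n\lambda_n\|x_n\|<\infty$. The series
\[
x=\sum_j\lambda_jx_j,\qquad x_n'=\sum_{j\neq n}\frac{\lambda_j}{1-\lambda_n}x_j
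\]
converge in norm, so their sums lie in $C$. As $x=\lambda_nx_n+(1-\lambda_n)x_n'$, every $x_n$ belongs to $F_{\min}(x,C)$, and $x\in\fri C$.

The implication \ref{it:d2}$\Rightarrow$\ref{it:d3} is trivial. To prove \ref{it:d3}$\Rightarrow$\ref{it:d1}, suppose that $(e_\alpha,f_\alpha)_{\alpha<\omega_1}$ is a bounded almost biorthogonal system with constant $\eta$. After rescaling we may assume that $\|e_\alpha\|\leq1$ for all $\alpha$. Fix $0<\varepsilon<(1-\eta)/4$.

By item~\ref{it:adk} of Theorem~\ref{thm:SQ}, there is a norm closed subspace $Z_0$ of $Y^*$ such that the Banach space $Y^*/Z_0$ is separable and infinite-dimensional. Hence there is an uncountable set $\Gamma\subseteq\omega_1$ such that the images of $f_\alpha$, $\alpha\in\Gamma$, in this quotient form a set of diameter less than $\varepsilon$. Fix $\gamma\in\Gamma$ and put $Z=Z_0+\R f_\gamma$. Then $Z$ is norm closed, $Y^*/Z$ is separable and infinite-dimensional, and for each $\alpha\in\Gamma$ there is $g_\alpha\in Z$ with $\|g_\alpha-f_\alpha\|<\varepsilon$.

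Apply Lemma~\ref{lem:system} to $Z$ and the norm topology of $Y^*$. Rescale the system so that $\sum_A\|u_A\|\leq\varepsilon$, and define $k$ by \eqref{eq:k}. Let
\[
C=\Bigl\{\sum_{\alpha\in\Gamma}a_\alpha g_\alpha+k(\mu)\;\Big|\;\mu\in P,\ \ |a_\alpha|\leq\mu(\{t^\alpha\})\ \ \forall\,\alpha\in\Gamma\Bigr\}.
\]
Here $\sum_\alpha|a_\alpha|\leq1$, so the first sum converges in norm to an element of $Z$, and $C$ is norm bounded. If points $x_n\in C$ have parameters $(a^n,\mu_n)$, then any convex series $\sum_n\lambda_nx_n$ converges in norm to the point of $C$ with parameters $(\sum_n\lambda_na^n,\sum_n\lambda_n\mu_n)$. Thus $C$ is CS-closed in the weak* topology.

By \eqref{eq:values}, $C$ contains $0$ and all $\pm u_A$. It also contains $\pm g_\alpha+k(\delta_{t^\alpha})$ for $\alpha\in\Gamma$. The norm closure of $\cone C$ is therefore the norm closed linear span of all $u_A$ and $g_\alpha$. Its weak* closure is again a linear subspace, so $0\in\qri C$.

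It remains to show that $\fri C=\emptyset$. Let $x\in C$ have parameters $(a,\mu)$, and choose $\alpha\in\Gamma$ with $\mu(\{t^\alpha\})=0$. Let $y\in F_{\min}(x,C)$. Write $x=\lambda y+(1-\lambda)y'$ as in \eqref{eq:minface}, where $y$ and $y'$ have parameters $(b,\nu)$ and $(b',\nu')$. By \eqref{eq:read} and Lemma~\ref{lem:atoms}, the measures $\mu$ and $\lambda\nu+(1-\lambda)\nu'$ give the same mass to $t^\alpha$. Hence $\nu(\{t^\alpha\})=0$, so $b_\alpha=0$, and
\[
y(e_\alpha)\leq\sum_{\beta\neq\alpha}|b_\beta|\,|g_\beta(e_\alpha)|+\|k(\nu)\|\leq\eta+2\varepsilon.
\]
This inequality passes to the weak* closure of $F_{\min}(x,C)$. However, the point $g_\alpha+k(\delta_{t^\alpha})$ of $C$ takes at $e_\alpha$ a value of at least $1-2\varepsilon>\eta+2\varepsilon$. Thus $x\notin\fri C$, and \ref{it:d3} fails.
\end{proof}

\begin{remark}
The vectors of an almost biorthogonal system form a discrete set in the weak topology. Condition~\ref{it:d1} therefore holds for every separable $Y$, and more generally whenever $Y$ is hereditarily Lindel\"of in its weak topology. Under the continuum hypothesis, Kunen's space (see \cite{Negrepontis}) is a nonseparable Banach space with the latter property, so Theorem~\ref{thm:dual} gives nonemptiness in spaces not covered by Theorem~\ref{thm:DMR}. Under Martin's Maximum every nonseparable Banach space has an uncountable biorthogonal system \cite{Todorcevic}, and then \ref{it:d1} is equivalent to the separability of $Y$.
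\end{remark}

\section{Conclusions}

We have found the exact range of validity of the nonemptiness theorem for the face relative interior among Fr\'echet spaces and among weak* duals of normed spaces. In both classes, as soon as the conclusion fails for some set, it fails for a set with nonempty quasi-relative interior. So in these classes Conjecture~\ref{conj} holds for all CS-closed sets only in those spaces where its hypothesis is not needed.

Two questions remain open. First, Theorem~\ref{thm:DMR} also covers separable complete metrizable spaces that are not locally convex. Our converse relies on the Hahn--Banach theorem, and we do not know whether it holds without local convexity. Second, the set constructed in Theorem~\ref{thm:dual} is CS-closed, but we do not claim that it is weak* closed. We do not know whether it can always be replaced by a weak* compact convex set.

\end{document}
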